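# Differentially Private PCA via the Harmonic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spectral gap is the right parameter for releasing eigenvectors under entry-level differential privacy. We show that the coherence bound of d'Orsi and Novikov remains true, with no logarithmic loss, when the spectral gap is replaced by a quantity that we call the *harmonic gap*. The harmonic gap is at least half the spectral gap, and it can be larger by a factor of order $n$.

For the leading eigenvector we determine the optimal error at every symmetric matrix, up to logarithmic factors. Recovery becomes possible when the harmonic gap exceeds roughly $1/\varepsilon$. Above this threshold, the error is given by a factorization norm of the reduced resolvent, and one efficient algorithm attains it on all inputs.

As an application, the span of any $r\le n/2$ consecutive non-leading eigenvectors of $G(n,1/2)$ can be released under edge privacy with error $n^{o(1)}\sqrt{r/n}/\varepsilon$, which is optimal. The spectral gaps of these eigenspaces tend to zero, so the earlier bounds are vacuous for them.

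## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. A *band* is a proper subset $I=\{k,\dots,l\}$ of $[n]$, and we write $r=|I|$. We want to release the projector $P_I=\sum_{a\in I}u_au_a^\top$ under $(\varepsilon,\delta)$-differential privacy. PCA is the case $I=[r]$.

Two symmetric matrices are adjacent if
$$\|M-M'\|_1:=\sum_{i,j}|M_{ij}-M'_{ij}|\le1.$$
Up to a factor of two, this covers changing one entry or one edge. The *error* of a rank-$r$ projector $\hat P$ is $\|\hat P-P_I\|$, the sine of the largest principal angle.

Hardt and Roth [HR13] and Hardt and Price [HP14] showed that the error can be nearly dimension-free when all eigenvectors are spread out. The best bound we know of in this model is due to d'Orsi and Novikov. It involves only the *coherence* of the target,
$$\mu_I(M)=\frac nr\,\|P_I\|_{\max},$$
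where $\|\cdot\|_{\max}$ is the largest absolute entry.

**Theorem 1.1** ([dN25, Corollary 1.6]). *For $I=[r]$, an efficient $(\varepsilon,\delta)$-private algorithm has, with probability $0.99$, error*
$$O\left(\frac{\sqrt{r\mu_I(M)+\log(1/\delta)}}{\lambda_r-\lambda_{r+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\right).$$

The dependence on the gap has two limitations. First, the bound treats all other eigenvalues as if they were as close as $\lambda_{r+1}$. Second, it needs a gap larger than $1/\varepsilon$, although one entry moves the eigenvalue of an incoherent eigenvector by only about $1/n$.

Other work does not remove these limitations. The edge-private algorithm of [KVK25] tests for a large gap, and the recent row-level bounds of [NEN26, LNEN26] also divide by the gap. The gap-free results of [EN26, GKTY26] concern independent samples and do not aim to separate nearby eigenvectors. The whole spectrum does enter analyses of the Gaussian mechanism [MV22] and the exponential mechanism [YD25], but these study fixed mechanisms under row-level privacy.

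We therefore ask which property of a given matrix decides how accurately its eigenvectors can be released.

### 1.1 Main result

Each coordinate $i$ defines a probability distribution on the spectrum, with weights $u_b(i)^2$. We measure a gap by the harmonic mean of the distances to the eigenvalues, under the worst of these distributions.

**Definition 1.2** (Harmonic gap). For $1\le j<n$, let
$$\Gamma_j(M)=\max_{\lambda_{j+1}<z<\lambda_j}\ \min_{i\in[n]}\left(\sum_{b=1}^n\frac{u_b(i)^2}{|\lambda_b-z|}\right)^{-1}=\max_{\lambda_{j+1}<z<\lambda_j}\frac1{\big\|\,|M-z|^{-1}\big\|_{\max}},$$
with $\Gamma_j=0$ if $\lambda_j=\lambda_{j+1}$. Set $\Gamma_0=\Gamma_n=\infty$ and $\Gamma_I=\min\{\Gamma_{k-1},\Gamma_l\}$. In particular, $\Gamma_{[r]}=\Gamma_r$.

Taking $z$ to be the midpoint, and using $\|u_b\|_\infty^2\ge1/n$, gives the two bounds
$$\tfrac12(\lambda_j-\lambda_{j+1})\le\Gamma_j\le\tfrac n2(\lambda_j-\lambda_{j+1}).$$

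**Theorem 1.3** (Private eigenspace estimator). *There is an efficient $(\varepsilon,\delta)$-private algorithm that, given $M$ and a band $I$, returns a rank-$r$ projector $\hat P$ such that, with probability $1-\delta$,*
$$\|\hat P-P_I\|\le O\left(\frac{\sqrt{r\mu_I(M)+\log(1/\delta)}}{\Gamma_I(M)}\cdot\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\right).$$

This bound is never worse than Theorem 1.1 by more than a constant. It can be better by a factor of order $n$. Suppose that $u_1=\mathbf 1/\sqrt n$, that $u_2\in\{\pm1/\sqrt n\}^n$, and that all other eigenvalues lie below $\lambda_1-n(\lambda_1-\lambda_2)$. Then $\Gamma_1=\Theta(n(\lambda_1-\lambda_2))$.

Theorem 1.1 also holds for the larger class of changes $E$ with $\|EE^\top\|_1\le1$. No such extension of Theorem 1.3 is possible. In the example above, take $\lambda_1-\lambda_2=n^{-1/2}$, so that $\Gamma_1=\Theta(\sqrt n)$. The change $E=\operatorname{diag}(u_2)$ belongs to that class and rotates $u_1$ by a constant angle.

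### 1.2 The optimal error for the leading eigenvector

For one eigenvector we can say more. Recall the factorization norm
$$\gamma_F(V)=\min\{\|X\|_F:\ V=XY,\text{ every column of }Y\text{ has length at most }1\}.$$
For a simple eigenvalue $\lambda_k$, define
$$R_k=\sum_{b\ne k}\frac{u_bu_b^\top}{\lambda_k-\lambda_b},\qquad \kappa_k(M)=\|u_k\|_\infty\,\gamma_F(R_k).$$

**Theorem 1.4** (Private eigenvector estimator). *There is an efficient $(\varepsilon,\delta)$-private algorithm with the following guarantee. If $\Gamma_{\{k\}}(M)\ge C\log^{3/2}(n/\delta)/\varepsilon$, then with probability $1-\delta$ it estimates $u_k$ with error*
$$O\big(\kappa_k(M)\log^2(n/\delta)/\varepsilon\big).$$

For $k=1$, both the threshold and the error are necessary at every matrix, up to logarithmic factors. This holds even against an algorithm designed for that matrix.

**Theorem 1.5** (Lower bound at every matrix). *There are absolute constants $c,C>0$ such that the following holds for $\delta\le\varepsilon\le c$. Fix any $M$ with $\lambda_1>\lambda_2$ and any $(\varepsilon,\delta)$-private estimator of the leading eigenvector.*

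1. *Suppose $\Gamma_1(M)\le c/\varepsilon$. With probability at least $1/10$, the error is at least $c$ on some $M'$ obtained by changing one diagonal entry of $M$ by at most $C\Gamma_1(M)$.*
2. *Suppose $\Gamma_1(M)\ge\sqrt{\log n}/\varepsilon$. With probability at least $1/10$, the error is at least $c\min\{1,\kappa_1(M)/\varepsilon\}$ on some $M'$ with*
$$\Gamma_1(M')\ge\Gamma_1(M)/C,\qquad\kappa_1(M')\le C\kappa_1(M).$$
*This $M'$ differs from $M$ in one row and column only, and by at most $C\sqrt{\log n}/\varepsilon$ in each off-diagonal entry.*

The answer is simple when all eigenvectors are incoherent. Let $\bar\mu=n\max_b\|u_b\|_\infty^2$, and let $h=n\big/\sum_{b>1}(\lambda_1-\lambda_b)^{-1}$. Then
$$1/h\le\kappa_1\le\bar\mu/h,\qquad\Gamma_1\ge h/(4\bar\mu).$$
These follow from $\gamma_F(R_1)\ge\operatorname{Tr}R_1/\sqrt n$, from the factorization $R_1^{1/2}R_1^{1/2}$, and from the midpoint choice of $z$. So for such matrices the error is governed by the harmonic mean of all the gaps $\lambda_1-\lambda_b$.

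In general, Theorem 1.4 can improve on Theorem 1.3 by a further factor of about $\sqrt n$. This happens when $u_1$ is flat, $u_2$ has two nonzero coordinates, and the other eigenvalues are far away.

### 1.3 Eigenspaces of random graphs

In $G(n,1/2)$, every gap except the first is at most $n^{-1/6+o(1)}$ [EKYY13, Theorem 2.13]. The harmonic gaps, however, are large.

**Theorem 1.6** (Random graphs). *Let $A$ be the adjacency matrix of $G(n,1/2)$, and let $I=I_n$ be any deterministic band.*

1. *With probability $1-o(1)$, $\Gamma_I(A)\ge n^{1/2-o(1)}$ and $\mu_I(A)\le n^{o(1)}$. Hence, for $\delta=n^{-\Theta(1)}$, an efficient edge-private algorithm has error $n^{o(1)}\sqrt{r/n}/\varepsilon$ with probability $1-o(1)$.*
2. *Suppose $1\notin I$, $r\le n/2$, $\varepsilon\le c$ and $\delta\le\varepsilon/n$. Every $(\varepsilon,\delta)$-edge-private algorithm has error at least $c\min\{1,\sqrt{r/n}/\varepsilon\}$ with probability at least $0.9-o(1)$.*

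For example, the middle eigenvector $u_{\lfloor n/2\rfloor}$ can be released with error $n^{-1/2+o(1)}/\varepsilon$.

### 1.4 Organization

Section 2 explains the ideas, Section 3 lists open questions, and Section 4 collects notation and standard tools. Sections 5 to 8 prove Theorems 1.3 to 1.6, in that order. Appendix A contains the deferred calculations.

## 2 Techniques

**Encoding the eigenspace in a covariance.** The algorithm of [dN25] adds isotropic noise to the projector. To do better, the noise must concentrate on nearby eigenvectors, which are themselves private. We therefore release samples from $\mathcal N(0,\Sigma(M))$, where $\Sigma(M)$ is the identity on the target space and a small multiple of a regularized resolvent on its complement.

Such samples are private when $\Sigma(M)$ is stable in relative Frobenius norm. This principle appears in [BBDS12, AKTVZ23, BHS23], and Gaussians with resolvent covariance are a known proxy for the exponential mechanism on the sphere [KGM18]. Our observation is that, for entrywise changes, stability is controlled by the diagonal of the absolute resolvent. That diagonal defines the harmonic gap.

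The scalar parameters are privatized by Propose–Test–Release [DL09]. We follow [dN25] in adding noise to the logarithm of the coherence.

**A stable ellipsoid.** For public linear queries, nearly optimal Gaussian noise comes from a small ellipsoid containing the columns of the workload [NTZ13, ENU20]. Our workload is the resolvent $(M-z)^{-1}$, so the ellipsoid is private too. We intersect $O(\log n)$ regularized John ellipsoids. After a change of variables, each solves a convex program whose feasible set does not depend on $M$, and stability follows from the optimality conditions. The regularizer is built from $|M-z|$ so that its entries stay small.

**Lower bounds.** To embed a linear query problem near $M$, we apply a congruence that changes one row and column and moves $u_1$ in an explicit way. We then use a localized form of the reduction to oblivious noise [BDKT12, ENU20]. The prior is chosen so that the perturbed matrices retain the parameters of $M$. For random graphs we use a fingerprinting argument in the style of [DTTZ14].

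## 3 Future work

Our lower bound at every matrix covers only the leading eigenvector. For interior eigenvectors, eigenvalues on opposite sides can cancel in the resolvent, and the harmonic gap may not be the exact threshold. For $r>1$, we prove Theorem 1.3 optimal on random graphs but do not characterize the error at every matrix. It also remains to close the logarithmic gaps between Theorems 1.4 and 1.5.

## 4 Preliminaries

We assume $n\ge2$, $\varepsilon\le1$ and $\delta\le1/10$, and write $\Lambda=\log(1/\delta)$. The letters $c,C$ denote absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|B\|_{1\to1}$ for the largest $\ell_1$ norm of a column. Scalars added to matrices stand for multiples of $\mathrm{Id}$.

An algorithm is $(\varepsilon,\delta)$-private if $\Pr_M[\mathcal E]\le e^\varepsilon\Pr_{M'}[\mathcal E]+\delta$ for all events $\mathcal E$ and all adjacent $M,M'$. As in [dN25], we disregard numerical precision. Our algorithms use eigendecompositions and convex programs. In particular, computing $1/\Gamma_j$ is a one-dimensional convex minimization.

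**Speed.** Derivatives are taken along $M_t=M+tE$, where $E$ is symmetric and $\|E\|_1\le1$. Inequalities involving derivatives hold for almost every $t$. We write $E^{ab}=u_a^\top Eu_b$ in the eigenbasis of $M_t$. The *speed* of a positive definite curve $X$ is
$$\operatorname{sp}(X)=\|X^{-1/2}\dot XX^{-1/2}\|_F.$$

**Fact 4.1.**

1. *For $X,Y\succeq0$, $\ \|X^{1/2}EY^{1/2}\|_F\le\sqrt{\|X\|_{\max}\|Y\|_{\max}}$.*
2. *If $f$ is positive and $C^1$ near the spectrum, then*
$$\operatorname{sp}(f(M_t))^2=\sum_{a,b}\left(\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}\right)^2\frac{(E^{ab})^2}{f(\lambda_a)f(\lambda_b)},$$
*with a derivative in place of the quotient at equal eigenvalues. If $f$ is a constant multiple of $1/g$ and $g$ is $1$-Lipschitz, the coefficient of $(E^{ab})^2$ is at most $1/(g(\lambda_a)g(\lambda_b))$.*
3. *$\operatorname{sp}(X^{-1})=\operatorname{sp}(X)$ and $\operatorname{sp}(\sum_sX_s)^2\le\sum_s\operatorname{sp}(X_s)^2$.*

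*Proof.* The first claim is the triangle inequality over the entries of $E$. The second is the Daleckii–Krein formula [Bha07, Chapter 5]. The statement about inverses follows by differentiation. For $X=\sum_sX_s$, stack the matrices $X_s^{1/2}X^{-1/2}$ into an isometry. It compresses the block diagonal matrix with blocks $X_s^{-1/2}\dot X_sX_s^{-1/2}$ to $X^{-1/2}\dot XX^{-1/2}$. ∎

In particular, whenever $z$ is not an eigenvalue,
$$\operatorname{sp}(|M_t-z|)=\operatorname{sp}(|M_t-z|^{-1})\le\big\|\,|M_t-z|^{-1}\big\|_{\max}.\tag{4.1}$$

**The factorization norm.** The function $\gamma_F$ is a norm. For $V\in\mathbb R^{n\times n}$ it satisfies
$$\gamma_F(AVB)\le\|A\|\,\gamma_F(V)\,\|B\|_{1\to1},\qquad\gamma_F(pq^\top)\le\|p\|\|q\|_\infty,$$
$$\max\Big\{\max_i\|Ve_i\|,\ \|V\|_{\rm nuc}/\sqrt n\Big\}\le\gamma_F(V)\le\|V\|_F.$$
Moreover, all columns of $V$ lie within $\gamma_F(V)/\sqrt d$ of one subspace of dimension $d-1$. To see this, take the leading left singular vectors of an optimal $X$.

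**Gaussian samples.** Let $\mathrm{Sample}(\Sigma,m,r)$ draw an $n\times m$ matrix with independent $\mathcal N(0,\Sigma)$ columns and return the projector onto its top $r$ left singular vectors. The next lemma is standard, and we prove it in Appendix A.

**Lemma 4.2.** *Let $m\ge C(r+\Lambda)$.*

1. *If a Lipschitz curve $(\Sigma_t)_{0\le t\le1}$ has speed at most $c\varepsilon/\sqrt{m\Lambda}$, the outputs at its endpoints satisfy $\Pr_0[\mathcal E]\le e^{\varepsilon/4}\Pr_1[\mathcal E]+\delta/2$ for all $\mathcal E$.*
2. *Let $\Pi$ be a rank-$r$ projector commuting with $\Sigma$, with $\Sigma\succeq\sigma\Pi$. Put $\Sigma_\perp=(\mathrm{Id}-\Pi)\Sigma$. With probability $1-\delta/2$, the output satisfies*
$$\|\hat P-\Pi\|^2\le\frac C\sigma\left(\frac{\operatorname{Tr}\Sigma_\perp}m+\|\Sigma_\perp\|\right).$$

## 5 Differentially private eigenspace estimation

In this section we prove Theorem 1.3. Write $P=P_I$, $Q=\mathrm{Id}-P$, $\Gamma=\Gamma_I$ and $\pi=\|P\|_{\max}$. For $b\notin I$, let $d_b$ be the distance from $\lambda_b$ to $[\lambda_l,\lambda_k]$, and put
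$$Y=\sum_{b\notin I}u_bu_b^\top/d_b.$$

### 5.1 Sensitivity of the parameters

**Lemma 5.1** (Sensitivity of the harmonic gap). *$|\Gamma_j(M)-\Gamma_j(M')|\le\|M-M'\|_1$ for $1\le j<n$.*

*Proof.* By symmetry, it suffices to show $\Gamma_j(M_t)\ge\Gamma_j(M)-t$ for $0\le t<\Gamma_j(M)$. Let $z$ attain $\Gamma_j(M)$, and put $X=|M_t-z|^{-1}$ and $h(t)=1/\|X\|_{\max}$.

By (4.1), $|\dot X_{ii}|\le X_{ii}\|X\|_{\max}$. Hence $|\dot h|\le1$ until an eigenvalue reaches $z$. Since $h(t)\le n\min_b|\lambda_b(M_t)-z|$, this cannot happen while $t<h(0)$. So $z$ stays in the $j$-th gap, and $\Gamma_j(M_t)\ge h(t)\ge h(0)-t$. ∎

**Lemma 5.2.** *Suppose $\Gamma>0$. Then*
$$\|Y\|_{\max}\le\frac2\Gamma,\qquad\sum_{a\in I,\,b\notin I}\frac{(E^{ab})^2}{d_b}\le\frac{2\pi}\Gamma,\qquad\sum_{a\in I,\,b\notin I}\frac{(E^{ab})^2}{(\lambda_a-\lambda_b)^2}\le\frac1{2\Gamma^2}.$$
*Moreover, $|\dot\pi|\le4\pi/\Gamma$, and $|\dot\lambda_a|\le\pi$ for $a\in I$. If $r=1$, then $d_b\ge\pi\Gamma$ for all $b\notin I$.*

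*Proof.* Consider first the indices $b>l$, and let $z$ attain $\Gamma_l$. For $a\in I$,
$$d_b\ge|\lambda_b-z|,\qquad(\lambda_a-\lambda_b)^2\ge4|\lambda_a-z||\lambda_b-z|.$$
These indices therefore contribute at most $1/\Gamma$ to each $Y_{ii}$. By Fact 4.1(1), they contribute at most $1/(4\Gamma^2)$ to the last sum. If $r=1$, we also have $d_b\ge\lambda_l-z\ge\pi\Gamma$. The indices $b<k$ are treated in the same way.

The middle sum equals $\|PEY^{1/2}\|_F^2\le\pi\|Y\|_{\max}$. Cauchy–Schwarz now gives
$$|\dot P_{ii}|=2\left|\sum_{a\in I,\,b\notin I}\frac{u_a(i)u_b(i)E^{ab}}{\lambda_a-\lambda_b}\right|\le2\sqrt{P_{ii}Y_{ii}}\sqrt{2\pi/\Gamma}\le\frac{4\pi}\Gamma.$$
Finally, $|\dot\lambda_a|\le\|PEP\|\le\pi$ by Fact 4.1(1). ∎

### 5.2 Differentially private parameter estimation

Let $\xi_1,\xi_2,\dots$ be independent Laplace variables of scale $8/\varepsilon$. Put $\beta=(8/\varepsilon)\log(10/\delta)$, so that $\Pr[|\xi_i|>\beta]=\delta/10$.

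> **Algorithm 5.3** (PrivateParameters). **Input:** $M$, $I$, and a threshold $T\ge300\beta$.
>
> 1. Release $\hat\Gamma=\Gamma+\xi_1$. If $\hat\Gamma<T$, halt.
> 2. Release $\hat\pi=\pi\exp(8\xi_2/T)$.
> 3. Release $\hat\lambda_k=\lambda_k+2\hat\pi\xi_3$ and, if $l\ne k$, $\hat\lambda_l=\lambda_l+2\hat\pi\xi_4$.

Our algorithms return a fixed rank-$r$ projector if this procedure halts or a later step is undefined. Call the released values *good for $M$* if every noise variable used has absolute value at most $\beta$. This happens with probability at least $1-2\delta/5$.

**Lemma 5.4.**

1. *Suppose the values are good for $M$ and the procedure does not halt. Then every matrix within distance $1$ of $M$ satisfies*
$$\Gamma\in[\hat\Gamma/2,2\hat\Gamma],\qquad\pi\in[\hat\pi/2,2\hat\pi],\qquad|\hat\lambda_k-\lambda_k|,\ |\hat\lambda_l-\lambda_l|\le\hat\pi T/50.\tag{5.1}$$
2. *Suppose a second stage satisfies $\Pr_M[\mathcal E]\le e^{\varepsilon/2}\Pr_{M'}[\mathcal E]+\delta/2$ for adjacent $M,M'$ whenever it is run with values good for $M$. Then the composition is $(\varepsilon,\delta)$-private.*

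*Proof.* On the unit ball around $M$, Lemma 5.1 gives $|\Gamma-\hat\Gamma|\le\beta+1$. By Lemma 5.2, $\log\pi$ is then $(8/T)$-Lipschitz on this ball, so $|\log(\pi/\hat\pi)|\le8(\beta+1)/T\le\log2$. The eigenvalues of the band are therefore $2\hat\pi$-Lipschitz. They differ from their estimates by at most $2\hat\pi(\beta+1)\le\hat\pi T/50$.

These Lipschitz bounds match the scales of the noise. So at values good for $M$, the density under $M$ is at most $e^{4\varepsilon/8}$ times the density under $M'$. Integrate the second-stage inequality over the good values, and add the probability of the remaining values. ∎

### 5.3 Differentially private projector estimation

> **Algorithm 5.5** (PrivateEigenspace). **Input:** $M$, $I$.
>
> Set $m=\lceil C(r+\Lambda)\rceil$ and $T=C'\sqrt{m\Lambda}/\varepsilon$, where $C'$ is a large constant.
>
> 1. Run PrivateParameters. Put $y=\hat\pi\hat\Gamma$ and $\alpha=T/\hat\Gamma\le1$.
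> 2. Let $J$ be the interval between $\hat\lambda_l$ and $\hat\lambda_k$, and let $g(x)=\sqrt{y^2+\operatorname{dist}(x,J)^2}$.
> 3. Return $\mathrm{Sample}(\Sigma,m,r)$, where $\Sigma=P+\alpha^2y\,Q\,g(M)^{-1}$.

*Proof of Theorem 1.3.* Fix good values for which the procedure does not halt. The function $g$ is $C^1$ and $1$-Lipschitz. By (5.1), along the segment from $M$ to any adjacent matrix,
$$\max\{y,d_b/2\}\le g(\lambda_b)\le d_b+2y\qquad(b\notin I).$$

*Privacy.* Locally $\Sigma=f(M_t)$, where $f=1$ near the band and $f=\alpha^2y/g\le1$ near the other eigenvalues. We apply Fact 4.1(2).

Pairs of indices inside $I$ contribute nothing. Pairs outside $I$ contribute at most
$$4\|Y^{1/2}EY^{1/2}\|_F^2\le16/\Gamma^2\le64/T^2.$$
By Lemma 5.2 and (5.1), the mixed pairs contribute at most
$$2\sum_{a\in I,\,b\notin I}\frac{d_b+2y}{\alpha^2y}\cdot\frac{(E^{ab})^2}{(\lambda_a-\lambda_b)^2}\le\frac{4\pi}{\alpha^2y\Gamma}+\frac2{\alpha^2\Gamma^2}\le\frac{24}{T^2}.$$
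Thus $\operatorname{sp}(\Sigma)\le10/T$. Privacy follows from Lemmas 4.2(1) and 5.4(2).

*Utility.* We have $\|Q\Sigma\|\le\alpha^2$ and $\operatorname{Tr}(Q\Sigma)\le2\alpha^2y\operatorname{Tr}Y\le16\alpha^2n\pi$. Lemma 4.2(2) bounds the error by
$$O\big(\alpha\sqrt{n\pi/m+1}\big)=O\left(\frac{\sqrt{(n\pi+m)\Lambda}}{\varepsilon\Gamma}\right).$$
This is the claimed bound, because $n\pi=r\mu_I\ge r$. If the procedure halts on a good value, then $\Gamma\le2T$ and the claim is trivial. ∎

## 6 Differentially private eigenvector estimation

In this section we prove Theorem 1.4. We first construct the covariance.

### 6.1 A stable ellipsoid

Let $N$ be symmetric and invertible. Let $G=N^{-1}$ have columns $v_1,\dots,v_n$, and suppose that $\|\,|G|\,\|_{\max}\le\eta$. Fix a finite set $\mathcal S$ of positive scales, and put $L=|\mathcal S|+1$. For $s\in\mathcal S$, define
$$S_s=8\big(|N|/\eta+s^{-2}\big)^{-1},$$
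$$A_s=\arg\max\big\{\log\det A-\operatorname{Tr}(S_sA):\ A\succ0,\ v_i^\top Av_i\le1\text{ for all }i\big\}.$$
The maximizer exists and is unique. The covariance is
$$\Sigma=\Big(|N|/\eta+\sum_{s\in\mathcal S}A_s\Big)^{-1}.\tag{6.1}$$

**Lemma 6.1** (Stable ellipsoid).

1. *$v_iv_i^\top\preceq L\Sigma$ for all $i$, and $\|\Sigma\|_{\max}\le\eta^2$.*
2. *Let $s\in\mathcal S$ and $1\le d\le n/2$. If all $v_i$ lie within distance $s$ of a subspace of dimension at most $d$, then $\lambda_{2d}(\Sigma)\le24s^2$.*
3. *Along $N_t=N+tE$, with $\eta$ and $\mathcal S$ fixed, $\operatorname{sp}(\Sigma)\le9\eta\sqrt L$ as long as $\|\,|N_t|^{-1}\|_{\max}\le\eta$.*

*Proof.* (1) We have $v_i^\top|N|v_i=|G|_{ii}\le\eta$, so $v_i^\top\Sigma^{-1}v_i\le L$. Also $\Sigma\preceq\eta|G|$.

(2) Write $S=S_s$. The optimality conditions give weights $w_i\ge0$, supported on tight constraints, such that
$$A_s^{-1}=S+W,\qquad W=\sum_iw_iv_iv_i^\top.\tag{6.2}$$
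Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $W^{1/2}S^{-1}W^{1/2}$. Then
$$\omega:=\sum_iw_i=\operatorname{Tr}(WA_s)=\sum_j\frac{\nu_j}{1+\nu_j}.$$

Let $\Pi$ project onto the given subspace, and put $K=\frac18\big(|N|/\eta+(\mathrm{Id}-\Pi)/s^2\big)$. Then $v_i^\top Kv_i\le1/4$, and $S^{-1}-K$ is positive semidefinite of rank at most $d$. Interlacing gives
$$\sum_{j>d}\nu_j\le\operatorname{Tr}(WK)\le\omega/4.$$
Hence $\omega\le d+\omega/4$, that is, $\omega\le4d/3$. Since $2d\,\nu_{2d}/(1+\nu_{2d})\le\omega$, we get $\nu_{2d}\le2$. Therefore
$$\lambda_{2d}(\Sigma)\le\lambda_{2d}(S+W)\le\|S\|(1+\nu_{2d})\le24s^2.$$

(3) Change variables to $B_s=GA_sG$ and $\tilde S=NSN$. The matrix $B_s$ maximizes $\log\det B-\operatorname{Tr}(\tilde SB)$ over $\{B\succ0:B_{ii}\le1\}$, a set that does not depend on $t$.

Let $B,B'$ be the maximizers for $\tilde S,\tilde S'$. Adding their first-order optimality inequalities gives
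$$\langle B^{-1}-B'^{-1},B'-B\rangle\le\langle\tilde S-\tilde S',B'-B\rangle.$$
The left side equals $\|B^{-1/2}(B'-B)B'^{-1/2}\|_F^2$. By Cauchy–Schwarz,
$$\|B^{-1/2}(B'-B)B'^{-1/2}\|_F\le\|B^{1/2}(\tilde S-\tilde S')B'^{1/2}\|_F.$$
Since $\|B\|,\|B'\|\le n$, the curve $B_s$ is Lipschitz. Passing to the limit,
$$\operatorname{sp}(B_s)\le\big\|B_s^{1/2}(ESN+NSE+N\dot SN)B_s^{1/2}\big\|_F.$$

By (6.2), $A_s\preceq S^{-1}$, so $\|S^{1/2}NB_s^{1/2}\|\le1$. Next, $S\preceq8\eta|G|$ gives $\|S\|_{\max}\le8\eta^2$. Finally, $\operatorname{sp}(S)\le\eta$ by (4.1) and Fact 4.1(3). Thus
$$\operatorname{sp}(B_s)\le2\|B_s^{1/2}ES^{1/2}\|_F+\operatorname{sp}(S)\le(2\sqrt8+1)\eta\le7\eta.$$

Now let $B=|G|/\eta+\sum_sB_s$. Then $\|B\|_{\max}\le L$, and $\operatorname{sp}(B)\le7\eta\sqrt L$ by Fact 4.1(3). We have $\Sigma^{-1}=NBN$, so $B^{1/2}N\Sigma^{1/2}$ is orthogonal. Differentiating $NBN$ and using part (1),
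$$\operatorname{sp}(\Sigma)\le\operatorname{sp}(B)+2\|\Sigma^{1/2}EB^{1/2}\|_F\le9\eta\sqrt L.\qquad∎$$

### 6.2 The estimator

Replace $\delta$ by $\delta/n$ throughout this subsection, so that $\Lambda\ge\log n$.

> **Algorithm 6.2** (PrivateEigenvector). **Input:** $M$, $k$.
>
> Set $m=\lceil C(1+\Lambda)\rceil$, $T=C'\Lambda^{3/2}/\varepsilon$ and $\eta=56/T$.
>
> 1. Run PrivateParameters with $I=\{k\}$. Put $\rho=\hat\pi T/12$ and $z=\hat\lambda_k+\rho$.
> 2. Let $N=z-M$ and $G=N^{-1}$. Release $\hat\sigma=\lambda_2(|G|)\exp(\eta\xi_5)$.
> 3. Compute $\Sigma$ from (6.1), with $\mathcal S=\{2^i\hat\sigma:\ i\in\mathbb Z,\ |i|\le\log_2(32n)\}$.
> 4. Return $\mathrm{Sample}(\Sigma,m,1)$.

*Proof of Theorem 1.4.* Fix good values for which the procedure does not halt. By (5.1) and Lemma 5.2, every matrix within distance $1$ of $M$ satisfies
$$\rho/2\le z-\lambda_k\le3\rho/2,\qquad d_b\ge\pi\Gamma\ge3\rho,\qquad d_b/2\le|z-\lambda_b|\le3d_b/2\tag{6.3}$$
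for $b\ne k$. Hence $\|\,|G|\,\|_{\max}\le2\pi/\rho+2\|Y\|_{\max}\le\eta$.

*Privacy.* By (4.1), $\log\lambda_2(|G|)$ changes by at most $\eta$ between $M$ and an adjacent matrix. So step 2 costs $\varepsilon/8$. For every value of $\hat\sigma$, Lemma 6.1(3) gives
$$\operatorname{sp}(\Sigma)=O(\sqrt L/T)\le c\varepsilon/\sqrt{m\Lambda},$$
because $L=O(\Lambda)$. Now apply Lemmas 4.2(1) and 5.4(2).

*Utility.* If $\Gamma\ge2T$, the procedure does not halt on good values. Assume also that $|\xi_5|\le\beta$, and write $R=R_k$ and $\gamma=\gamma_F(R)$.

By (6.3), $\lambda_2(|G|)=\|QG\|\in[\frac23\|R\|,2\|R\|]$, and so $\hat\sigma\in[\|R\|/3,4\|R\|]$. We also have $\|R\|/\sqrt n\le\gamma\le\sqrt n\|R\|$. Consequently, for each $1\le d\le n/2$, the set $\mathcal S$ contains a scale in $[2\gamma/\sqrt d,4\gamma/\sqrt d]$.

Again by (6.3), $QG=DR$ for a matrix $D$ with $\|D\|\le2$, so $\gamma_F(QG)\le2\gamma$. The columns of $QG$ thus lie within $2\gamma/\sqrt d$ of a subspace of dimension $d-1$. Adding $u_k$ to this subspace gives the same bound for the columns of $G$. Lemma 6.1(2) yields $\lambda_{2d}(\Sigma)=O(\gamma^2/d)$, and therefore
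$$\lambda_2(\Sigma)=O(\gamma^2),\qquad\sum_{i\ge2}\lambda_i(\Sigma)=O(\gamma^2\log n).$$

Choose $j$ with $|u_k(j)|=\sqrt\pi$, and let $v=Ge_j$. By (6.3), $\|v\|\ge|\langle v,u_k\rangle|\ge4/(T\sqrt\pi)$. Let $q$ be a leading eigenvector of $\Sigma$. We bound the sines of three angles.

- Between $u_k$ and $v$, the sine is $\|Qv\|/\|v\|\le2\gamma/\|v\|$.
- Between $v$ and $q$, it is at most $\sqrt{L\lambda_2(\Sigma)}/\|v\|$, because $vv^\top\preceq L\Sigma$.
- Between $q$ and the output, it is $O(\sqrt L\,\gamma/\|v\|)$ by Lemma 4.2(2), because $\lambda_1(\Sigma)\ge\|v\|^2/L$ and $m\ge\log n$.

The total error is $O(\sqrt L\,T\sqrt\pi\,\gamma)=O(\Lambda^2\kappa_k/\varepsilon)$. ∎

## 7 Lower bounds at every matrix

In this section we prove Theorem 1.5. Write
$$u=u_1,\quad N=\lambda_1-M,\quad R=R_1=N^+,\quad\gamma=\gamma_F(R),\quad\Gamma=\Gamma_1,\quad\kappa=\kappa_1.$$
Choose $j$ and the sign of $u$ so that $a:=u(j)=\|u\|_\infty$. Then $\kappa=a\gamma$, and the spectral gap is $d_2=1/\|R\|$. Using the optimal $z$ in Definition 1.2 for the first inequality and the midpoint for the second,
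$$\max\{\|R\|_{\max},\ a^2\|R\|\}\le1/\Gamma\le2\|R\|_{\max}+2a^2\|R\|.\tag{7.1}$$

We use two elementary facts. First, since $\delta\le\varepsilon$, inputs at distance $t$ give output distributions with
$$d_{\rm TV}\le2\varepsilon(t+1).\tag{7.2}$$
Suppose this is at most $1/2$, and the two leading eigenvectors make an angle with sine $\theta$. Then on one of the inputs the error is at least $\theta/2$ with probability at least $1/4$.

Second, for $y>0$ and $t=1/\big((y+N)^{-1}\big)_{ii}$,
$$M+te_ie_i^\top\ \text{ has leading eigenvector proportional to }\ (y+N)^{-1}e_i.\tag{7.3}$$
Indeed, this vector has eigenvalue $\lambda_1+y$, and by interlacing only one eigenvalue exceeds $\lambda_1$.

### 7.1 Small harmonic gap

Part 1 of Theorem 1.5 follows from (7.2) and the next lemma.

**Lemma 7.1.** *One can change a diagonal entry of $M$ by at most $136\,\Gamma$ so that every leading eigenvector makes an angle of at least $\arctan(1/8)$ with $u$.*

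*Proof.* Suppose first that $\|R\|_{\max}\le a^2/(16d_2)$. Subtract $t=4d_2/a^2$ from $M_{jj}$. By (7.1), $t\le9\Gamma$.

By interlacing, each new leading unit eigenvector $v$ satisfies $v^\top Nv+tv_j^2\le d_2$. Hence $|v_j|\le a/2$ and $|(Qv)_j|\le\sqrt{R_{jj}\,v^\top Nv}\le a/4$. It follows that $|\langle u,v\rangle|\le3/4$.

Otherwise, choose $i$ with $R_{ii}=\|R\|_{\max}>a^2/(16d_2)$. Define
$$\phi(y)=\sum_{b>1}\frac{u_b(i)^2}{d_b+y},\qquad\text{so that}\quad|\phi'(y)|=\|Q(y+N)^{-1}e_i\|^2.$$
We have $\phi(d_2)\ge R_{ii}/2$. Let $y_*>d_2$ satisfy $\phi(y_*)=R_{ii}/4$. Then
$$\int_{d_2}^{y_*}|\phi'(y)|\,dy\ge\frac{R_{ii}}4>\int_{d_2}^\infty\frac{a^2}{64y^2}\,dy.$$
So some $y\in[d_2,y_*]$ has $|\phi'(y)|\ge a^2/(64y^2)$.

For this $y$, the vector in (7.3) has a component of size at most $a/y$ along $u$, and of size at least $a/(8y)$ orthogonal to $u$. By (7.1), the change is $t\le1/\phi(y)\le4/R_{ii}\le136\,\Gamma$. ∎

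Conversely, Lemma 5.2 gives $\|\dot P\|_F\le1/\Gamma$. Together with Lemma 5.1, this shows that $\Gamma_1$ is, up to constants, the $\ell_1$ cost of rotating the leading eigenvector by a fixed small angle.

### 7.2 Large harmonic gap

Assume $\Gamma\ge\sqrt{\log n}/\varepsilon$. Put $\tau=c_1\min\{1/\varepsilon,1/\kappa\}$ for a small constant $c_1$. We show that error $\Omega(\tau\kappa)$ is unavoidable. The two lemmas that control the parameters of the hard instances are proved in Appendix A.

**Lemma 7.2.** *Along $M_t$, $\ |\frac d{dt}\log\kappa_1|\le6/\Gamma_1$.*

**Case 1: $\|Re_j\|\ge\gamma/2$.** Apply (7.3) with $i=j$ and $y=\tau a^2$. By (7.1), $y\le d_2$. The change is $t\le y/a^2=\tau\le\Gamma/2$, so Lemmas 5.1 and 7.2 show that $\Gamma_1$ and $\kappa_1$ change by constant factors. The rotation has tangent
$$(y/a)\,\|Q(y+N)^{-1}e_j\|\ge\tau a\|Re_j\|/2\ge\tau\kappa/4.$$
Now (7.2) finishes this case.

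**Case 2: $\|Re_j\|<\gamma/2$.** Let $H=\mathrm{Id}-e_ju^\top/a$ and $V=RH$. Then $u^\top H=0$ and $\|H\|_{1\to1}\le2$. Since $\gamma_F(R-V)\le\|Re_j\|$, we have $\gamma/2\le\gamma_F(V)\le2\gamma$.

*The instances.* For $x\in\mathbb R^n$, put $w=Vx$ and $M_x=\lambda_1-N_x$, where
$$\begin{aligned}N_x&=(\mathrm{Id}+we_j^\top)^\top N\,(\mathrm{Id}+we_j^\top)\\&=N+(Hx)e_j^\top+e_j(Hx)^\top+(x^\top H^\top RHx)\,e_je_j^\top.\end{aligned}\tag{7.4}$$
Only row and column $j$ change, and the off-diagonal changes have size $|x_i|$.

Let $V=X_*Y_*$ be an optimal factorization, and define
$$B=\mathrm{Id}+Y_*^\top Y_*+\tfrac\Gamma4H^\top RH.$$
By (7.1), $B_{ii}\le3$. Draw $x\sim\mathcal N(0,\tau^2B^{-1})$. The three summands of $B$ give, in order,
$$\operatorname{Var}(x_i)\le\tau^2,\qquad\mathbb E\|w\|^2\le\tau^2\|X_*\|_F^2\le4\tau^2\gamma^2,\qquad\operatorname{Cov}(w)\preceq4\tau^2R/\Gamma.$$
The last bound implies $\operatorname{Var}(w_i)\le4\tau^2/\Gamma^2\le4c_1^2/\log n$. So, for an absolute constant $C_1$ independent of $c_1$, the convex set
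$$\mathcal X=\big\{x:\ \|x\|_\infty\le C_1\tau\sqrt{\log n},\ \ \|w\|\le C_1\tau\gamma,\ \ \|w\|_\infty\le C_1c_1\big\}$$
has probability at least $0.99$. For small $c_1$, every $x\in\mathcal X$ satisfies
$$\|w\|_\infty\le1/2,\qquad a\|w\|\le1/2,\qquad\|w\|\le\Gamma\gamma/2.\tag{7.5}$$

**Lemma 7.3.** *Under (7.5), the leading eigenvector of $M_x$ is proportional to $u-aw'$, where $w'=w/(1+w_j)$. Moreover, $\Gamma_1(M_x)\ge\Gamma/104$ and $\kappa_1(M_x)\le24\kappa$.*

By (7.4), each partial derivative of $x\mapsto M_x$ has $\ell_1$ norm at most $4+2\|H^\top w\|_\infty\le6$ on $\mathcal X$. Hence
$$\|M_x-M_{x'}\|_1\le6\|x-x'\|_1\qquad(x,x'\in\mathcal X).\tag{7.6}$$

*Reduction to a linear problem.* Suppose, for a contradiction, that on every $M_x$ with $x\in\mathcal X$ the output $\hat u$ has error at most $c_2\tau\kappa$ with probability at least $0.9$. Put
$$\hat w=-\frac{Q\hat u}{a\langle u,\hat u\rangle},$$
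or $\hat w=0$ if the denominator vanishes.

Since $w\perp u$, the exact eigenvector gives $\hat w=w'$. That eigenvector is within $45^\circ$ of $u$, so a successful output gives $\|\hat w-w'\|=O(c_2\tau\gamma)$. Also $\|w'-w\|\le2C_1^2c_1\tau\gamma$. For random $x$, the residual $\zeta=\hat w(M_x)-Vx$ therefore satisfies
$$\Pr[\|\zeta\|\le\varrho]\ge0.89,\qquad\varrho=O(c_1+c_2)\,\tau\gamma.$$

*The residual is nearly shift invariant.* Fix $i$, and let $h=\tau e_i/100$. Since $B_{ii}\le3$, the laws of $x$ and $x+h$ are within total variation $0.01$. The same then holds for $\zeta$ and $\hat w(M_{x+h})-V(x+h)$.

With probability at least $0.97$, both $x$ and $x+h$ lie in $\mathcal X$. In that event, (7.2) and (7.6) put the laws of $\hat w(M_{x+h})$ and $\hat w(M_x)$ within $0.01$, provided $c_1$ and $\varepsilon$ are small. Altogether,
$$d_{\rm TV}(\zeta,\ \zeta-Vh)\le0.05.$$

*Conclusion.* Let $\Xi=\mathbb E[\zeta\zeta^\top\mathbf 1_{\|\zeta\|\le\varrho}]$, so that $\operatorname{Tr}\Xi\le\varrho^2$. For any vector $p$, Chebyshev's inequality gives
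$$\Pr\Big[|\langle p,\zeta\rangle|\le4\sqrt{p^\top\Xi p}\Big]\ge0.89-\tfrac1{16}>0.8.$$
The same bound holds for $\zeta-Vh$ with probability greater than $0.75$. These two events intersect, so $|\langle p,Vh\rangle|\le8\sqrt{p^\top\Xi p}$.

As $p$ was arbitrary, $Vh=8\,\Xi^{1/2}y_i$ for some $y_i$ with $\|y_i\|\le1$. Doing this for all $i$ gives a factorization of $V$, and hence
$$\tau\gamma/200\le\tau\gamma_F(V)/100\le8\varrho.$$
This is false when $c_1$ and $c_2$ are small. With Lemma 7.3, this proves part 2 of Theorem 1.5. ∎

## 8 Private eigenspaces of random graphs

*Proof of Theorem 1.6(1).* Fix $\theta>0$. With probability $1-o(1)$, the following three statements hold.

- Every eigenvector satisfies $\|u_b\|_\infty^2\le n^{-1+\theta}$ [EKYY13, Theorem 2.16 and Remark 2.4].
- Every interval of length $n^{-1/2}$ contains at most $n^\theta$ eigenvalues. This follows from the local semicircle law [EKYY13, Theorem 2.9].
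- The gaps bordering $I$ are at least $n^{-1/2-\theta}$. Indeed, $\sup_j\Pr[\lambda_j-\lambda_{j+1}\le n^{-1/2-\theta}]\le n^{-\theta+o(1)}$ [NTV17, Theorem 2.7].

The first statement gives $\mu_I\le n^\theta$. Let $z$ be the midpoint of a bordering gap. Grouping the eigenvalues into intervals of length $n^{-1/2}$,
$$\sum_b\frac{u_b(i)^2}{|\lambda_b-z|}\le n^{-1+\theta}\cdot O\big(n^\theta(n^{1/2+\theta}+n^{1/2}\log n)\big)=O(n^{-1/2+3\theta}).$$
So $\Gamma_I=\Omega(n^{1/2-3\theta})$. Now apply Theorem 1.3 to $A/2$. ∎

*Proof of Theorem 1.6(2).* Let $W=2A-\mathbf 1\mathbf 1^\top+\mathrm{Id}$. It has zero diagonal, and its entries above the diagonal form a uniform sign vector $w$. We use the standard bounds $\mathbb E\|W\|=O(\sqrt n)$ and $\Pr[\|W\|>3\sqrt n]=o(1)$.

Given an output $\hat P$, let $\hat Q$ project onto the vectors orthogonal to both $\mathbf 1$ and the range of $\hat P$. Define the linear map $\mathcal Lw=\hat QW\hat P$, with the Frobenius norm on its image. Then $\|\mathcal L\|\le1$. Summing over the coordinate vectors $1_e$ of the vertex pairs, for large $n$,
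$$\sum_e\|\mathcal L1_e\|^2=\operatorname{Tr}\hat P\operatorname{Tr}\hat Q-2\sum_i\hat P_{ii}\hat Q_{ii}\ge r(n-r-1)-2r\ge rn/4.\tag{8.1}$$

*Accuracy makes $\mathcal Lw$ small.* We have $\hat QWP=\hat QP\cdot P(2A+\mathrm{Id})P$. Since $1\notin I$, interlacing bounds the norm of the last factor by $\|W\|$. Also $\|\hat QP\|\le\|\hat P-P\|$. Writing $\hat P=P+(\hat P-P)$, and using that $\mathcal Lw$ has rank at most $r$, we get
$$\|\mathcal Lw\|\le2\sqrt r\,\|W\|\,\|\hat P-P\|.\tag{8.2}$$

*Privacy makes $\mathcal Lw$ large.* Let $\tau=c_1\min\{\sqrt{rn},r/\varepsilon\}$. For large $n$ and small $\varepsilon$, we have $\tau\ge4$. Define $F(w)=\mathcal L^\top\operatorname{clip}(\mathcal Lw)$, where $\operatorname{clip}$ is the projection onto the ball of radius $\tau$. Then
$$\|F(w)\|\le\tau,\qquad\|F(w)\|_1\le n\tau,\qquad\langle w,F(w)\rangle\le\tau\sqrt r\,\|W\|.$$

Let $w^e$ be $w$ with coordinate $e$ flipped. Keeping the output $\hat P$ fixed, put
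$$D_e=w_e\big(F_e(w)-F_e(w^e)\big).$$
Projections onto convex sets are monotone, so $D_e\ge0$. If $\|\mathcal Lw\|\le\tau/2$, neither point is clipped and $D_e=2\|\mathcal L1_e\|^2$. By (8.1),
$$\mathbb E\sum_eD_e\ge\frac{rn}2\Pr\big[\|\mathcal Lw\|\le\tau/2\big].$$

Exchanging $w$ and $w^e$ shows that $\mathbb E[-w_eF_e(w^e)]$ equals the expectation of $w_eF_e(w)$ when $\hat P$ is computed from $w^e$. Apply privacy to the positive and negative parts of this function of $\hat P$. This gives
$$\mathbb E[-w_eF_e(w^e)]\le\mathbb E[w_eF_e(w)]+2\varepsilon\,\mathbb E|F_e(w)|+2\delta\tau.$$
Summing over $e$,
$$\mathbb E\sum_eD_e\le2\,\mathbb E\langle w,F(w)\rangle+2\varepsilon n\tau+n^2\delta\tau=O\big(\tau(\sqrt{rn}+\varepsilon n)\big)=O(c_1rn).$$
For small $c_1$, it follows that $\|\mathcal Lw\|>\tau/2$ with probability at least $0.9$. By (8.2), the error then exceeds $\tau/(12\sqrt{rn})$ whenever $\|W\|\le3\sqrt n$. ∎

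## A Deferred proofs

### A.1 Deferred proofs of Section 4

*Proof of Lemma 4.2.* (1) Let $\theta=c\varepsilon/\sqrt{m\Lambda}$. It suffices to compare the laws of the samples. After a linear change of coordinates, $\Sigma_0=\mathrm{Id}$ and $\Sigma_1=\operatorname{diag}(e^{-s_i})$.

The Riemannian distance $\|s\|$ between these matrices is at most the integral of the speed [Bha07, Theorem 6.1.6], so $\|s\|\le\theta$. The log-likelihood ratio is
$$\frac12\sum_{p=1}^m\sum_{i=1}^n\big((e^{s_i}-1)g_{pi}^2-s_i\big),$$
where the $g_{pi}$ are independent standard Gaussians. Its mean is at most $m\theta^2$. By Bernstein's inequality, with probability $1-\delta/2$ it exceeds its mean by at most $O(\theta\sqrt{m\Lambda}+\theta\Lambda)$. The total is at most $\varepsilon/4$ for small $c$.

(2) Let $Z$ be the sample matrix, and put $Z_\perp=(\mathrm{Id}-\Pi)Z$. By standard Gaussian matrix bounds [Ver18], with probability $1-\delta/2$,
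$$\sigma_r(\Pi Z)\ge\tfrac12\sqrt{\sigma m},\qquad\|Z_\perp\|\le C\Big(\sqrt{\operatorname{Tr}\Sigma_\perp}+\sqrt{m\|\Sigma_\perp\|}\Big).$$
Since $\hat PZ$ is a best rank-$r$ approximation of $Z$, we have $\|(\mathrm{Id}-\hat P)\Pi Z\|\le2\|Z_\perp\|$. Hence
$$\|\hat P-\Pi\|=\|(\mathrm{Id}-\hat P)\Pi\|\le2\|Z_\perp\|/\sigma_r(\Pi Z).\qquad∎$$

### A.2 Deferred proofs of Section 7

*Proof of Lemma 7.2.* Lemma 5.2 gives $|\dot a|\le2a/\Gamma$ and $|\dot\lambda_1|\le a^2$. The derivative of the pseudoinverse is
$$\dot R=RER-\dot\lambda_1R^2-R^2Euu^\top-uu^\top ER^2.$$
We bound the $\gamma_F$ norm of each term by $\gamma/\Gamma$, using (7.1).

For the first term, $\|ER\|_{1\to1}\le\|R\|_{\max}$. The second and third terms are each at most $a^2\|R\|\gamma$, where the third uses $\|Euu^\top\|_{1\to1}\le a^2$. The fourth is at most
$$\|R^2Eu\|_\infty\le a\max_i\|Re_i\|^2\le\gamma\sqrt{a^2\|R\|\,\|R\|_{\max}}.$$
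Thus $|\dot\gamma|\le4\gamma/\Gamma$, and the lemma follows from $\kappa=a\gamma$. ∎

*Proof of Lemma 7.3.* By (7.5), $\|w'\|_\infty\le1$, $a\|w'\|\le1$ and $\|w'\|\le\Gamma\gamma$. The matrix $S=\mathrm{Id}+we_j^\top$ has inverse $\mathrm{Id}-w'e_j^\top$. So $N_x=S^\top NS$ is positive semidefinite, with kernel spanned by $v=S^{-1}u=u-aw'$. Since $w'\perp u$, we have $\|v\|\ge1$. Also $\|v\|_\infty\le2a$.

Let $q=v/\|v\|^2$ and $Q'=\mathrm{Id}-vq^\top$. The matrix $S^{-1}RS^{-\top}$ is a generalized inverse of $N_x$. Therefore
$$R':=N_x^+=Q'S^{-1}RS^{-\top}Q'=F^\top F,\qquad F=R^{1/2}S^{-\top}Q'.$$
Expanding, and using $Ru=0$ and $\langle w',v\rangle=-a\|w'\|^2$, we obtain
$$F=R^{1/2}(D+aw'q^\top),\qquad D=\mathrm{Id}-e_j\big(w'+a\|w'\|^2q\big)^\top.$$
Here $\|q\|_\infty\le2a$ and $\|D\|_{1\to1}\le4$. By (7.1),
$$\max_i\|Fe_i\|\le4\sqrt{\|R\|_{\max}}+2a^2\|w'\|\sqrt{\|R\|}\le\frac6{\sqrt\Gamma},$$
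$$\|F\|\le\sqrt{\|R\|}+\sqrt{R_{jj}}\,\|w'\|\le\frac2{a\sqrt\Gamma}.$$
Applying (7.1) to $M_x$ now gives $1/\Gamma_1(M_x)\le(72+32)/\Gamma$.

Finally, let $Z=R^{1/2}F=RD+aRw'q^\top$. Then $\|Z\|_{\max}\le6/\Gamma$ and $\gamma_F(Z)\le4\gamma+2\|w'\|/\Gamma$. Since $R'=Q'(Z-w'e_j^\top Z)$,
$$\gamma_F(R')\le4\gamma+8\|w'\|/\Gamma\le12\gamma.$$
Hence $\kappa_1(M_x)\le2a\cdot12\gamma=24\kappa$. ∎
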